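\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{On the convergence and non-convergence of Lloyd's algorithm\\ on non-convex supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm for optimal quantization is known to converge to a single configuration when the target measure has a globally subanalytic density and a convex compact support. We show that convexity cannot be dropped. For every $d\geq2$ and $N\geq10$ we construct a compact semi-algebraic subset of $\R^d$ whose uniform measure has the following property: from an open set of initial configurations in the support, every Voronoi cell keeps a positive mass at every step, and one of the $N$ centres travels back and forth forever along a circular arc. We then describe what remains true for compactly supported globally subanalytic densities. The masses of the cells converge, and so does each centre whose mass does not tend to zero, so that the quantized measures converge. All the centres converge if the support is a finite union of polytopes, which covers dimension one and pixel images with empty regions.
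\end{abstract}

\section{Introduction}

Optimal quantization replaces a probability measure $\mu$ on $\R^d$ by a measure carried by $N$ points, as close to $\mu$ as possible in the Wasserstein distance $W_2$. Once the weights are optimized, one has to minimize over the centres $Y=(y_1,\ldots,y_N)$ the functional
\begin{equation}\label{eq:G}
G_N(Y)=\frac12\int\min_{i=1,\ldots,N}\|x-y_i\|^2\,d\mu(x).
\end{equation}
The standard method is Lloyd's algorithm \cite{Lloyd,DFG}, which repeatedly moves each centre to the centroid of its Voronoi cell. This paper is about the influence of the shape of the support of $\mu$ on the convergence of the resulting sequence.

\paragraph{Convergence of Lloyd's algorithm.}
The earliest guarantees concern measures on an interval \cite{Kieffer,Wu}. In higher dimension and on a convex support, the iterates approach the set of critical points of $G_N$ \cite{DEJ,EJR,PY}. Portales, Cazelles and Pauwels \cite{PCP} obtained convergence of the whole sequence for globally subanalytic densities with convex compact support. They prove that $G_N$ is definable in an o-minimal structure, hence satisfies the Kurdyka--\L ojasiewicz (KL) inequality, and they treat the algorithm as a gradient method. They also prove convergence of the variant with equal weights, and for that variant they need no convexity. Their definability result does not need it either. Convexity serves to keep the centres in the support and, through the nondegeneracy theorem of Emelianenko, Ju and Rand \cite{EJR}, to bound the masses of the cells from below. One may therefore suspect that it is a convenience, and that every Lloyd sequence without empty cells converges as soon as the density is subanalytic.

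We show that this is false, already for the uniform measure on a semi-algebraic subset of the plane, and with positive probability under the usual random initializations (Theorem~\ref{th:counter}). We also show that, for compactly supported globally subanalytic densities, the example has the only possible form: a centre which does not converge must have a mass tending to zero (Theorem~\ref{th:measure}), and the support cannot be a finite union of polytopes (Theorem~\ref{th:poly}). In particular the failure occurs exactly in the dimensions $d\geq2$.

\paragraph{Gradient sequences in a degenerate metric.}
Lloyd's algorithm is a gradient method for the metric $\sum_i m_i\|dy_i\|^2$, where $m_i$ is the mass of the $i$-th cell. The usual KL argument \cite{Kurdyka,AMA} bounds the length of the sequence in this metric. The bound says little about a centre lying in a hole of the support, whose cell barely meets $\mu$.

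The classical non-convergent gradient sequences follow an infinite spiral drawn in the graph of a smooth function; see \cite{AMA}. O-minimality forbids this, so in our setting the oscillation has to be created by the dynamics. We obtain it from a Hopf bifurcation in the rescaled motion of some centres which do converge, and we use a much lighter centre to amplify it to a motion of fixed size. The closest phenomenon that we know of is due to Grandjean \cite{Grandjean}: for an analytic metric which degenerates at a point, gradient curves may spiral while converging to that point. The orbit itself is selected by a topological argument borrowed from the method of covering relations \cite{ZG}.

\paragraph{Organization of the paper and notations.}
Section~\ref{sec:main} contains the statements. The two convergence theorems are proved in Section~\ref{sec:conv}, and the example is built in Section~\ref{sec:example}, which can be read independently. Two lemmas and a connected variant of the example are proved in Appendix~\ref{app}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $e^\perp$ for the rotation of $e\in\R^2$ by $\pi/2$. A polytope is the convex hull of a finite set.

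\section{Main results}\label{sec:main}

\subsection{The target measure and the algorithm}

\begin{assumption}\label{ass}
The probability measure $\mu$ on $\R^d$ has a compact support $S$ and a globally subanalytic density with respect to Lebesgue measure.
\end{assumption}

This is the hypothesis of \cite{PCP} without convexity. We refer to \cite{DM} for globally subanalytic functions and o-minimal structures.

\begin{exm}
Assumption~\ref{ass} holds for the uniform measure on a compact semi-algebraic set of positive volume, for a Gaussian mixture truncated to such a set, and for an image viewed as a piecewise constant density.
\end{exm}

Let $D_N$ be the set of configurations in which two centres coincide. For $Y\notin D_N$, the Voronoi cells are
$V_i(Y)=\{x:\|x-y_i\|<\|x-y_j\|\text{ for all }j\neq i\}$.
The \emph{Lloyd sequence} $Y_n=(y_1^n,\ldots,y_N^n)$ starting from $Y_0\notin D_N$ is defined by
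\begin{equation}\label{eq:lloyd}
m_i^n=\mu(V_i(Y_n)),\qquad y_i^{n+1}=\frac1{m_i^n}\int_{V_i(Y_n)}x\,d\mu(x).
\end{equation}
If $m_i^n=0$ we set $y_i^{n+1}=y_i^n$, as in \cite{PY}. In both cases $y_i^{n+1}\in V_i(Y_n)$, so the centres remain distinct. The convention plays no role in our counterexamples.

\subsection{Failure of sequential convergence}

\begin{thm}\label{th:counter}
Let $d\geq2$ and $N\geq10$. There exist a compact semi-algebraic set $S\subset\R^d$, a non-empty open set $\mathcal U\subset(\inte S)^N\setminus D_N$, and a non-constant continuous periodic map $\Gamma\colon\R\to\R^d$ with values in a circle, with the following property. If $\mu$ is the uniform measure on $S$ and $Y_0\in\mathcal U$, then $m_i^n>0$ for all $i$ and $n$, and
\[
y_1^n=\Gamma(\log n)+o(1).
\]
In particular, the accumulation points of $(y_1^n)$ fill a non-trivial arc.
\end{thm}

Thus \cite[Theorem 2.3]{PCP} does not hold under Assumption~\ref{ass} alone. The set $\mathcal U$ has positive probability when the initial centres are sampled independently from $\mu$, and also under $k$-means++ seeding \cite{AV}. The set $S$ in Theorem~\ref{th:counter} is disconnected. It can be made connected if one asks for a single initial configuration, not required to lie in the support.

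\begin{prop}\label{prop:connected}
There exist a connected compact semi-algebraic set $S\subset\R^2$, equal to the closure of its interior, and $Y_0\in(\conv S)^8\setminus D_8$, such that the Lloyd sequence for the uniform measure on $S$ satisfies $m_i^n>0$ for all $i,n$ and does not converge.
\end{prop}

\subsection{Convergence without convexity}

\begin{thm}\label{th:measure}
Let $\mu$ satisfy Assumption~\ref{ass} and let $Y_0\in(\R^d)^N\setminus D_N$. There is a non-empty set $I\subset\{1,\ldots,N\}$ such that:
\begin{enumerate}
\item[(i)] $m_j^n\to0$ for $j\notin I$;
\item[(ii)] $y_i^n\to y_i^*$ and $m_i^n\to m_i^*>0$ for $i\in I$, where $(y_i^*)_{i\in I}$ is a critical point of $G_{|I|}$ with distinct centres, whose cells have masses $m_i^*$.
\end{enumerate}
Consequently $\sum_{i=1}^Nm_i^n\delta_{y_i^n}$ converges in $W_2$ to $\sum_{i\in I}m_i^*\delta_{y_i^*}$.
\end{thm}

\begin{thm}\label{th:poly}
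Let $\mu$ satisfy Assumption~\ref{ass}, and suppose that $S$ is a finite union of polytopes or is convex. Then $(Y_n)$ converges for every $Y_0\in(\R^d)^N\setminus D_N$.
\end{thm}

The convex case, with initial centres in $S$, is the theorem of \cite{PCP}. The polyhedral case applies to images in which some pixels vanish. It also applies whenever $d=1$, since $S$ is then a finite union of intervals.

\begin{rem}\label{rem:split}
Under Assumption~\ref{ass}, the sequence also converges if $G_N(Y_n)<\min G_{N-1}$ for some $n$, which is the splitting condition of \cite{PY}. Indeed, this forces $I=\{1,\ldots,N\}$. For $N=2$ the condition holds after any step in which both cells have positive mass.
\end{rem}

\section{Convergence of the iterates}\label{sec:conv}

Assumption~\ref{ass} is in force in this section. The centres stay in the convex hull of $S$ and of the initial centres, so $(Y_n)$ is bounded.

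\subsection{KL inequality and weighted length}

The function $G_N$ is continuous. It is differentiable outside $D_N$, with $\nabla_{y_i}G_N(Y)=\int_{V_i(Y)}(y_i-x)\,d\mu(x)$. It is definable in the o-minimal structure $\R_{\mathrm{an,exp}}$, as shown in \cite[Section 4.2]{PCP} by means of the integration theorem of \cite{CM}. We use Kurdyka's theorem in its original form, which is uniform up to the boundary of the domain.

\begin{thm}[Theorem 1 in \cite{Kurdyka}]\label{th:KL}
Let $\Omega$ be a bounded open subset of a Euclidean space and let $g\colon\Omega\to(0,\infty)$ be differentiable and definable in an o-minimal structure. There exist $t_0>0$ and an increasing definable $C^1$ function $\Psi\colon(0,t_0)\to(0,\infty)$ such that $\Psi'(g)\|\nabla g\|\geq1$ wherever $g<t_0$.
\end{thm}

We may take $\Psi$ concave. Indeed $\Psi'$ is monotone near $0$, and if it is non-decreasing there, then it is bounded and $\Psi$ can be replaced by a linear function. Set
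\[
\alpha_n=\Big(\sum_{i=1}^Nm_i^n\|y_i^{n+1}-y_i^n\|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:length}
The sequence $G_N(Y_n)$ decreases to a limit $G_\infty$, and $\sum_n\alpha_n<\infty$.
\end{lem}

\begin{proof}
By the definition of the centroids and the formula for the gradient,
\[
G_N(Y_{n+1})\leq\frac12\sum_i\int_{V_i(Y_n)}\|x-y_i^{n+1}\|^2d\mu=G_N(Y_n)-\frac{\alpha_n^2}2,\qquad\|\nabla G_N(Y_n)\|\leq\alpha_n.
\]
Let $g=G_N-G_\infty$ and $g_n=g(Y_n)$. If some $g_n$ vanishes, then $\alpha_n=0$ from that time on. Otherwise, apply Theorem~\ref{th:KL} on the intersection of $\{g>0\}\setminus D_N$ with an open ball containing the sequence. For large $n$,
\[
\Psi(g_n)-\Psi(g_{n+1})\geq\Psi'(g_n)(g_n-g_{n+1})\geq\frac{\alpha_n^2}{2\|\nabla G_N(Y_n)\|}\geq\frac{\alpha_n}2,
\]
and these inequalities can be summed.
\end{proof}

\subsection{Centres with non-vanishing mass}

We must exclude that a centre moves far while it is light and then becomes heavy again. We write $Z_I=(z_i)_{i\in I}$.

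\begin{lem}\label{lem:sep}
For each $m>0$ there is $\delta(m)>0$ such that, if $m_i^n\geq m$ and $j\neq i$, then $y_i^{n+1}$ is at distance at least $\delta(m)$ from both $y_j^n$ and $y_j^{n+1}$.
\end{lem}

\begin{proof}
Since $\mu$ is absolutely continuous and compactly supported, there is $\delta>0$ such that every slab of width $2\delta$ has mass at most $m/2$. At least half of the mass of $V_i(Y_n)$ is then at distance at least $2\delta$ from the bisector of $y_i^n$ and $y_j^n$. So $y_i^{n+1}$ is at distance at least $\delta$ from this hyperplane, while $y_j^n$ and $y_j^{n+1}$ lie on its other side.
\end{proof}

\begin{lem}\label{lem:cells}
Suppose that a subsequence $Y_{n_k}$ converges to $Z$, that $G_{|I|}(Z_I)=G_\infty$, and that $z_i\neq z_j$ whenever $i\in I$ and $j\neq i$. Then for $i\in I$, the indicator of $V_i(Y_{n_k})$ converges $\mu$-almost everywhere to that of $V_i(Z_I)$.
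\end{lem}

\begin{proof}
We have $G_N(Z)=G_\infty=G_{|I|}(Z_I)$, so $\min_j\|x-z_j\|=\min_{i\in I}\|x-z_i\|$ almost everywhere. Bisectors of distinct points are negligible. Hence almost every $x\in V_i(Z_I)$ satisfies $\|x-z_i\|<\|x-z_j\|$ for all $j\neq i$, and lies in $V_i(Y_{n_k})$ for large $k$. The result follows because the cells $V_i(Z_I)$ cover almost all of $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:measure}]
Choose a subsequence along which $Y_{n_k}\to Y^*$ and $m_i^{n_k}\to m_i^*$ for all $i$. Let $I=\{i:m_i^*>0\}$ and $m=\frac12\min_{i\in I}m_i^*$. For $i\in I$ we have $y_i^{n_k+1}\to y_i^*$, since $\alpha_n\to0$. By Lemma~\ref{lem:sep}, $y_i^*\neq y_j^*$ for all $j\neq i$. The integrands which define $G_N(Y_{n_k})$ and $G_{|I|}((Y_{n_k})_I)$ are uniformly bounded and differ on a set whose mass tends to zero. Therefore $G_{|I|}(Y_I^*)=G_\infty$, and Lemma~\ref{lem:cells} gives $m_i^*=\mu(V_i(Y_I^*))$ for $i\in I$.

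There exist $r>0$ and $n_1$ such that, for $n\geq n_1$, the conditions
\begin{equation}\label{eq:trap}
\|y_i^n-y_i^*\|\leq r,\qquad\|y_i^n-y_j^n\|\geq\delta(m)\qquad(i\in I,\ j\neq i)
\end{equation}
imply $m_i^n\geq m$ for all $i\in I$. Otherwise we could find a subsequence with $m_i^n<m$ for a fixed $i\in I$, converging to some $Z$ with $Z_I=Y_I^*$ which satisfies the hypotheses of Lemma~\ref{lem:cells}. That lemma would give $m_i^n\to m_i^*\geq2m$ along it.

Take $k$ so large that $n_k\geq n_1$ and, for all $i\in I$,
\[
m_i^{n_k}\geq m,\qquad\|y_i^{n_k}-y_i^*\|+m^{-1/2}\sum_{n\geq n_k}\alpha_n\leq r.
\]
When $m_i^n\geq m$, we have $\|y_i^{n+1}-y_i^n\|\leq m^{-1/2}\alpha_n$. So if the masses indexed by $I$ are at least $m$ at the times $n_k,\ldots,n$, then \eqref{eq:trap} holds at time $n+1$, by Lemma~\ref{lem:sep}. By induction these masses stay at least $m$, and $(y_i^n)$ has finite length for $i\in I$. Its limit is $y_i^*$.

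Lemma~\ref{lem:cells} now applies to every convergent subsequence of $(Y_n)$. It shows that $m_i^n\to m_i^*$ for $i\in I$ and, by passing to the limit in \eqref{eq:lloyd}, that $y_i^*$ is the centroid of $V_i(Y_I^*)$. This proves (ii). Finally (i) follows from $\sum_{i\in I}m_i^*=1$.
\end{proof}

\subsection{Centres with vanishing mass}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Fix $j\notin I$. We may suppose that the set $\mathcal T=\{n:m_j^n>0\}$ is infinite, since $y_j^n$ does not move at the other times. For $z\in\R^d$ let
\[
h_z(x)=\|x-z\|^2-\min_{i\in I}\|x-y_i^*\|^2.
\]
Every accumulation point $Z$ of $(Y_n)$ satisfies $G_N(Z)=G_{|I|}(Y_I^*)$ and $Z_I=Y_I^*$. Hence $h_z\geq0$ on $S$ for every accumulation point $z$ of $(y_j^n)$.

Consider a subsequence of $\mathcal T$ along which $y_j^n\to z$, $y_j^{n+1}\to z'$, and the normalized restriction of $\mu$ to $V_j(Y_n)$ converges weakly to a probability measure $\lambda$ on $S$. The barycentre of $\lambda$ is $z'$. By the definition of the cells, $h_z\leq0$ on the support of $\lambda$, so $h_z=0$ there. It follows that
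\[
0\leq\int h_{z'}\,d\lambda=\int h_z\,d\lambda-\|z-z'\|^2=-\|z-z'\|^2.
\]
Thus $z=z'$. By compactness, $y_j^{n+1}-y_j^n\to0$, and all the accumulation points of $(y_j^n)$ lie in
\[
\mathcal E=\big\{z:\ h_z\geq0\text{ on }S,\quad z\in\conv\{x\in S:h_z(x)=0\}\big\}.
\]
A bounded sequence with vanishing steps and finitely many accumulation points converges. So it suffices to show that $\mathcal E$ is finite.

If $S$ is convex, any $z\in\mathcal E$ lies in $S$, and $h_z(z)\geq0$ means that $z$ is one of the $y_i^*$. Now let $S$ be a finite union of polytopes. Intersect them with the closed cells of $Y_I^*$, and let $W$ be the set of all the vertices of the resulting polytopes. For $z\in\mathcal E$, the function $h_z$ is affine and non-negative on each of these polytopes. Its zeros in $S$ are therefore convex combinations of points of $W_z=\{w\in W:h_z(w)=0\}$, and we can write $z$ as a convex combination $\sum_{w\in W_z}\lambda_ww$. If $z'\in\mathcal E$ and $W_{z'}=W_z$, then
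\[
0=\sum_{w\in W_z}\lambda_w\big(h_{z'}(w)-h_z(w)\big)=\|z-z'\|^2.
\]
So $z\mapsto W_z$ is injective, and $\mathcal E$ is finite.
\end{proof}

\section{A semi-algebraic set with an oscillating centre}\label{sec:example}

The core of the example lies in the plane and has eight centres. Six of them, $A_-,A_+,B,C_-,C_+,E$, are \emph{heavy}. The other two, $P$ and $Q$, have masses of order $n^{-3}$ and $n^{-5}$. Their roles are as follows.
\begin{itemize}
\item The pair $C_\pm$ converges like $n^{-1/3}$ and serves as a clock.
\item The centre $P$ slides between two pieces of the support, each of which meets its cell in a tiny cap. A cusp pulls $P$ at a speed inversely proportional to the area of the caps. This area depends on $P$ and on the pair $A_\pm$, and in turn it pushes $A_\pm$. The feedback produces an oscillation in the time $\log n$.
\item The centre $Q$ turns about the common apex of two more cusps. Its angle records the ratio of the displacements of $P$ and $C_-$.
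\end{itemize}

\subsection{Two dynamical lemmas}

Both lemmas are proved in Appendix~\ref{app}. For $h>0$ and $z=(u,v)$ near $(1,1)$, let $\Delta=(4v-u^6)/3$ and
\begin{equation}\label{eq:F}
F_h(u,v)=\left(\frac u3-\frac13\Big(\frac{15-2u}{13}\Big)^{13}\Delta^{-3/2},\ \ 2v-(2+h)v^{3/2}+h\Delta^{3/2}\right).
\end{equation}
On this plane we use the inner product $\langle z,\tilde z\rangle_*=9u\tilde u+v\tilde v$, with norm $|\cdot|_*$.

\begin{lem}\label{lem:hopf}
For every sufficiently small open disc $\mathcal D$ centred at $(1,1)$, there exist $h\in(1,3)$ and a periodic solution $\bar z=(\bar u,\bar v)\colon\R\to\mathcal D$ of $\dot z=F_h(z)$, with $\bar u$ non-constant, such that
\begin{equation}\label{eq:mono}
\langle F_h(z)-F_h(\tilde z),z-\tilde z\rangle_*\geq-\tfrac1{12}|z-\tilde z|_*^2\qquad(z,\tilde z\in\mathcal D).
\end{equation}
\end{lem}

The second lemma is an elementary form of the covering principle of \cite{ZG}.

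\begin{lem}\label{lem:cover}
Let $K$ be a non-empty compact metric space, let $B_1,\ldots,B_k$ be the closed unit balls of Euclidean spaces $E_1,\ldots,E_k$, and let $\mathcal K=K\times B_1\times\cdots\times B_k$. For $n\geq n_0$ let
\[
T_n=(f_n,g_{n,1},\ldots,g_{n,k})\colon\mathcal K\to K\times E_1\times\cdots\times E_k
\]
be continuous, and suppose that $\langle g_{n,l}(\alpha,\omega),\omega_l\rangle\geq1$ whenever $(\alpha,\omega)\in\mathcal K$ and $\|\omega_l\|=1$. Then there is a sequence $(X_n)_{n\geq n_0}$ in $\mathcal K$ with $X_{n+1}=T_n(X_n)$.
\end{lem}

\subsection{Construction of the set}\label{sec:set}

Let $\theta(\varphi)=(\cos\varphi,\sin\varphi)$, and fix $\varphi_0$ with $\theta(\varphi_0)=(-\frac35,-\frac45)$. Put $p=(5,\frac12)$ and $q=(5,0)$. The \emph{reference points} of the eight centres are
\begin{gather*}
P^*=(0,0),\quad A_-^*=(0,2),\quad A_+^*=(0,4),\quad B^*=(0,-2),\quad C_-^*=(10,0),\quad C_+^*=(12,0),\\
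Q^*=q+5\theta(\varphi_0)=(2,-4),\qquad E^*=q+7\theta(\varphi_0)=(\tfrac45,-\tfrac{28}5).
\end{gather*}
The boundaries of the cells will meet the support only near seven \emph{contact points}.
\begin{center}
\begin{tabular}{c|c|c|c}
contact point & nearest reference points & squared distance & next squared distance\\\hline
$(0,1)$ & $P^*,A_-^*$ & $1$ & $9$\\
$(0,-1)$ & $P^*,B^*$ & $1$ & $9$\\
$(0,3)$ & $A_-^*,A_+^*$ & $1$ & $9$\\
$(11,0)$ & $C_-^*,C_+^*$ & $1$ & $97$\\
$p$ & $P^*,C_-^*$ & $25.25$ & $27.25$\\
$q$ & $P^*,C_-^*,Q^*$ & $25$ & $29$\\
$q+6\theta(\varphi_0)$ & $Q^*,E^*$ & $1$ & $9.8$
\end{tabular}
\end{center}
Let $0<r_0\leq1/100$, and suppose that each centre is within $r_0$ of its reference point. Within $r_0$ of a contact point, only the centres listed in the table can then be nearest. The disc of radius $r_0$ about a heavy reference point lies in the cell of that centre.

\begin{prop}\label{prop:core}
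For every $r_0\in(0,1/100]$ there is a compact semi-algebraic set $S_0$, contained in the open discs of radius $r_0$ about the contact points and the heavy reference points, whose uniform measure has a Lloyd sequence $(Y_n)_{n\geq n_0}$ with the following properties. Each of the eight centres stays within $r_0$ of its reference point, all the cells have positive mass, and
\[
Q_n=q+5\theta(\bar\varphi(\log n))+o(1)
\]
for a smooth non-constant periodic function $\bar\varphi$.
\end{prop}

We define $S_0$ here and find the sequence in Section~\ref{sec:step}. Centroids do not depend on the normalization of the measure, so we work with areas.

\paragraph{The angle.}
Let $e_1=(1,2)$, $e_2=(1,0)$ and $Q(\varphi)=q+5\theta(\varphi)$. We have
\begin{equation}\label{eq:inner}
\langle e_1,P^*-Q^*\rangle=6,\quad\langle e_1,C_-^*-Q^*\rangle=16,\quad\langle e_2,P^*-Q^*\rangle=-2,\quad\langle e_2,C_-^*-Q^*\rangle=8.
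\end{equation}
With $k_1=2\cdot9^{16}$ and $k_2=(8/5)^{16}$, define
\[
\tau_1=\frac{2u/3}{\langle e_1,P^*-Q(\varphi)\rangle},\qquad
\tau_2=\frac5{\langle e_2,C_-^*-Q(\varphi)\rangle},\qquad
\Theta(\varphi,u)=\sum_{j=1}^2k_j\tau_j^{16}\langle e_j,\theta(\varphi)^\perp\rangle.
\]
At $(\varphi_0,1)$ we have $\tau_1=\frac19$ and $\tau_2=\frac58$, and the two inner products in $\Theta$ equal $-\frac25$ and $\frac45$. At this point, therefore,
\[
\Theta=0,\qquad\partial_u\Theta=-\tfrac{64}5,\qquad
\partial_\varphi\Theta=2\left(\tfrac{32}{15}+\tfrac{11}5\right)+\left(\tfrac{32}5+\tfrac35\right)=\tfrac{47}3.
\]
Near $(\varphi_0,1)$ the zero set of $\Theta$ is thus the graph $\varphi=\Phi(u)$ of a smooth strictly increasing function.

In the polar coordinates $x=q+r\theta(\psi)$, let
\[
t(x)=(r-5)^2-\|x-E^*\|^2=r\big(14\cos(\psi-\varphi_0)-10\big)-24.
\]
The curve $t=0$ passes through the last contact point. Choose $\varphi_1>0$, and then a disc $\mathcal D$ as in Lemma~\ref{lem:hopf}, so small that the following holds for $|\varphi-\varphi_0|\leq3\varphi_1$ and $(u,v)\in\mathcal D$. The point $Q(\varphi)$ is within $r_0/2$ of $Q^*$, the point of the curve $t=0$ with polar angle $\varphi$ is within $r_0/2$ of the last contact point, and
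\[
\partial_\varphi\Theta(\varphi,u)\geq1,\qquad|\Phi(u)-\varphi_0|\leq\varphi_1,\qquad u,v,\Delta\in[\tfrac12,\tfrac32].
\]
Take $h$ and $\bar z$ from Lemma~\ref{lem:hopf}, and set $\bar\varphi=\Phi\circ\bar u$.

\paragraph{The constants.}
We put
\begin{gather*}
M=r_0^2,\qquad\sigma=\tfrac2{15},\qquad D_0=(8Mh)^2,\qquad b_0=\tfrac43D_0,\qquad m_0=\tfrac13D_0^{3/2}=2Mb_0h,\\
a=\frac{b_0}{4\sigma^6},\qquad\kappa=\frac{2+h}{\sqrt{b_0}},\qquad k_0=\frac{2m_0\sigma}{15}\Big(\frac{30}{13}\Big)^{13}.
\end{gather*}

\paragraph{The pieces.}
They depend on a small parameter $\rho>0$.
\begin{enumerate}
\item \emph{Two tracks.} With $t_\pm(x)=\pm4x_2-4-x_1^2-ax_1^6$, let $\Pi_\pm=\{|x_1|\leq\rho,\ 0\leq t_\pm\leq\rho\}$.
\item \emph{A hyperbolic band} $H=\{|\psi-\varphi_0|\leq3\varphi_1,\ 0\leq t\leq\rho\}$.
\item \emph{Three cusps.} Let
\[
K(x_0,e,k,\nu)=\Big\{x_0+\tau e+\zeta\frac{e^\perp}{\|e\|^2}:\ 0\leq\tau\leq\rho,\ |\zeta|\leq\frac{\nu k}2\tau^{\nu-1}\Big\}.
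\]
Its part $\{\tau\leq T\}$ has area $kT^\nu$, and first moment $\frac\nu{\nu+1}kT^{\nu+1}e$ about $x_0$. We use $K_0=K(p,(1,0),k_0,13)$ and $K_j=K(q,e_j,k_j,15)$ for $j=1,2$.
\item \emph{Two rods.} For $X\in\{A,C\}$, take orthonormal coordinates $(\xi,\zeta)$ in which $X_\pm^*=(\pm1,0)$. Let $R_X=\{|\xi|\leq\rho,\ |\zeta|\leq M\chi_X(\xi)/2\}$, where
\[
\chi_A(\xi)=1-\tfrac32\kappa|\xi|^{1/2},\qquad\chi_C(\xi)=1-\tfrac32\xi^2-\tfrac43\xi^3.
\]
\item \emph{Six discs.} Assign $\Pi_+$ to $A_-$, $\Pi_-$ to $B$, $H$ to $E$, the cusps to $C_-$, and $R_X\cap\{\pm\xi\geq0\}$ to $X_\pm$. To each heavy centre assign, in addition, the closed disc for which the whole assigned set has area $M$ and has the reference point as its centroid.
\end{enumerate}
As $\rho\to0$, the areas of the pieces 1--4 tend to zero. So the six discs exist, and they tend to the discs of radius $r_0/\sqrt\pi$ about the heavy reference points. Fix $\rho$ so small that all the pieces lie in the open discs prescribed in Proposition~\ref{prop:core}, that $\frac12\leq\chi_X\leq2$ on $[-\rho,\rho]$, and that $\|x-q-\tau e_j\|\leq\tau/100$ on $K_j$ for $j=1,2$. The union $S_0$ of the pieces is compact and semi-algebraic, and the pieces have disjoint interiors.

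\subsection{Existence of the oscillating sequence}\label{sec:step}

At time $n$ we use the scales
\[
\eps=n^{-1/3},\qquad\eta=n^{-1/12}=\eps^{1/4}.
\]
For $X\in\{A,C\}$, write $X_\pm=(\pm1+b_X\pm\ell_X,\ \beta_X^\pm)$ in the coordinates of the rod $R_X$. Write also
\[
P=(s,w),\qquad Q=q+(5+\gamma)\theta(\varphi),\qquad s=-\sigma u\eps,\qquad b_A=b_0v\eps^6,\qquad z=(u,v).
\]
Let $\mathcal K_n$ be the set of configurations which satisfy
\begin{equation}\label{eq:stable}
\begin{gathered}
|b_C-\eps|\leq\eps\eta^3,\qquad|\ell_C|\leq\eps\eta^3,\qquad|\ell_A|\leq\eps^8,\qquad|\beta_A^\pm|,|\beta_C^\pm|\leq\eps^9\eta^3,\\
\|B-B^*\|\leq\eps^8,\qquad\|E-E^*\|\leq\eps^{14},
\end{gathered}
\end{equation}
together with
\begin{equation}\label{eq:unstable}
\begin{gathered}
|z-\bar z(\log n)|_*\leq\eta^2,\qquad|w+b_A/2|\leq\eps^6\eta^3,\\
L^{-1}\eps^{10}\leq\gamma\leq L\eps^{10},\qquad|\varphi-\bar\varphi(\log n)|\leq\eta.
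\end{gathered}
\end{equation}
The constant $L>1$ is chosen in the proof of Lemma~\ref{lem:exit}. In what follows $n$ is large, depending on all the constants including $L$, and the estimates are uniform on $\mathcal K_n$. In particular $z\in\mathcal D$, and each centre is within $r_0$ of its reference point. A prime marks a quantity after one Lloyd step, computed with the scales of time $n+1$.

We shall show that one step preserves \eqref{eq:stable} and pushes outwards on the boundary of each condition in \eqref{eq:unstable}.

\begin{lem}[The cell of $P$]\label{lem:P}
The cell of $P$ meets $\Pi_\pm$ in a set of area $m_\pm$ with centroid $(s+O(\eps^5),\pm1+O(\eps^2))$, where
\begin{equation}\label{eq:mpm}
m_\pm=\tfrac13D_\pm^{3/2}\big(1+O(\eps^2)\big),\qquad D_\pm=D_0\Delta\eps^6\pm(2w+b_A).
\end{equation}
In particular $m_\pm=m_0\Delta^{3/2}\eps^9(1+O(\eta^3))$. The cell meets $K_0$ in a set of area
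\[
m_p=k_0\Big(\frac{15-2u}{30}\Big)^{13}\eps^{13}\big(1+O(\eta^3)\big),
\]
located within $O(\eps)$ of $p$. The rest of its intersection with $S_0$ has area $O(\eps^{15})$.
\end{lem}

\begin{proof}
On $\Pi_+$ we have $\|x-A_-^*\|^2=x_2^2-ax_1^6-t_+$. Hence
\[
\|x-P\|^2-\|x-A_-\|^2=(x_1-s)^2+t_++ax_1^6-2x_2w-2(2-x_2)b_A+O(\eps^8).
\]
Since $w$ and $b_A$ are $O(\eps^6)$, this can be negative only where $(x_1-s)^2+t_+=O(\eps^6)$. On such a region $x_2=1+O(\eps^2)$ and $x_1^6=s^6+O(\eps^8)$. As $b_A-as^6=D_0\Delta\eps^6$, the difference of squared distances there equals
\[
(x_1-s)^2+t_+-D_++O(\eps^8).
\]
The same computation with $B$ on $\Pi_-$ gives this expression with $t_-$ and $D_-$. So the part of $\Pi_\pm$ in the cell of $P$ lies between two sets of the form
$\{t_\pm\geq0,\ (x_1-s)^2+t_\pm<D\}$ with $D=D_\pm+O(\eps^8)$.
The area element is $\frac14dx_1dt_\pm$. Such a set therefore has area $\frac13D^{3/2}$, and $x_1-s$ has integral zero on it. The two sets differ by an area $O(\eps^{11})$, on which $x_1-s=O(\eps^3)$. This gives \eqref{eq:mpm} and the centroids.

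On $K_0$, with $\alpha=b_C-\ell_C=\eps(1+O(\eta^3))$,
\[
\|x-P\|^2-\|x-C_-\|^2=(2\tau-s-\alpha)(10-s+\alpha)+O(\eps^6).
\]
The bisector thus crosses $K_0$ where $\tau=\eps\frac{15-2u}{30}(1+O(\eta^3))$, which gives $m_p$. On $K_1$ and $K_2$ we have $\langle x-q,C_--P\rangle\geq9\tau$. Hence $P$ is closer than $C_-$ only where $\tau=O(\eps)$, which is an area $O(\eps^{15})$.
\end{proof}

\begin{lem}[The cell of $Q$]\label{lem:Q}
The cell of $Q$ meets $K_1\cup K_2$ in a set of area $m_q$ located within $O(\eps)$ of $q$. The integral of $\langle x-q,\theta(\varphi)^\perp\rangle$ over this set is
\[
\tfrac{15}{16}\eps^{16}\big(\Theta(\varphi,u)+O(\eta^3)\big).
\]
The cell meets $H$ in a set of area $m_H$ on which $\psi=\varphi+O(\eps^5)$, and it meets no other piece. There is $c\in(0,1)$, independent of $L$, such that for large $n$
\begin{equation}\label{eq:mq}
c\leq m_q\eps^{-15}\leq c^{-1},\qquad c\leq m_H\gamma^{-3/2}\leq c^{-1}.
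\end{equation}
\end{lem}

\begin{proof}
A point $x\in K_1\cup K_2$ lies in the cell of $Q$ if and only if
\begin{align*}
2\langle x-q,P-Q\rangle&<\|P-q\|^2-\|Q-q\|^2=\tfrac43u\eps+O(\eps^2),\\
2\langle x-q,C_--Q\rangle&<\|C_--q\|^2-\|Q-q\|^2=10\eps+O(\eps\eta^3).
\end{align*}
By \eqref{eq:inner}, the second inequality forces $\tau=O(\eps)$, and then $x-q=\tau(e_j+O(\eps^{13}))$ on $K_j$. On $K_2$ the first inequality always holds. On $K_1$ it is the more restrictive one: for $\varphi=\varphi_0$ the leading terms of the two bounds on $\tau/\eps$ are $u/9\leq1/6$ and $5/16$, and moving $Q$ by at most $r_0$ does not change their order. So the part of $K_j$ in the cell lies between two sets $\{\tau\leq T\}$ with $T=\tau_j\eps(1+O(\eta^3))$. The formulas for the area and the moment of a cusp give the claims about $K_1\cup K_2$.

On $H$ we have $|r-6|\leq r_0$ and
\[
\|x-Q\|^2-\|x-E\|^2=t+2r(5+\gamma)\big(1-\cos(\psi-\varphi)\big)-2\gamma(r-5)+O(\eps^{14}).
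\]
The part of $H$ in the cell thus contains $\{t\geq0,\ t+31(\psi-\varphi)^2<\gamma\}$ and is contained in $\{t\geq0,\ t+29(\psi-\varphi)^2<3\gamma\}$. The Jacobian of the coordinates $(\psi,t)$ is bounded above and below on $H$, which proves the remaining claims.
\end{proof}

\begin{lem}[The heavy centres]\label{lem:heavy}
The image of a configuration of $\mathcal K_n$ satisfies \eqref{eq:stable} at time $n+1$. Moreover
\begin{equation}\label{eq:bA}
b_A'=b_A-\kappa b_A^{3/2}+\frac{m_+}{2M}+O(\eps^9\eta^3).
\end{equation}
\end{lem}

\begin{proof}
The centres $B$ and $E$ lose areas $O(\eps^9)$ and $O(\eps^{15})$ from their assigned sets. So $B'-B^*=O(\eps^9)$ and $E'-E^*=O(\eps^{15})$.

Consider a pair $X_\pm$ and drop the index $X$. Suppose first that the rod is cut along $\xi=b$ and that nothing is lost to $P$ or $Q$. With $W=\int_0^b\chi(\xi)\,d\xi$ and $W_1=\int_0^b\xi\chi(\xi)\,d\xi$, the two centroids have $\zeta=0$ and $\xi=\pm(1-W_1)/(1\mp W)$. The new value of $\ell$ would be $O(b^2)$, and the new value of $b$ would be
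\[
\frac{(1-W_1)W}{1-W^2}=
\begin{cases}
b-\kappa b^{3/2}+O(b^3)&\text{for }X=A,\\[2pt]
\big(b-\frac{b^3}2-\frac{b^4}3\big)\big(1+\frac{b^2}2+O(b^4)\big)=b-\frac{b^4}3+O(b^5)&\text{for }X=C.
\end{cases}
\]

Two corrections are needed. First, the bisector of $X_\pm$ may be tilted. Let $\vartheta=\eps^9\eta^3$. In the rod we have $|\zeta|\leq M$, so the bisector stays within $2M\vartheta$ of the line $\xi=b$, and an area at most $4M^2\vartheta$ changes sides. Both cells have area at least $M/2$. So each centroid changes by $O(\vartheta)$, and its $\zeta$-coordinate changes by at most $8M^2\vartheta\leq\vartheta/4$.

Second, $C_-$ loses an area $O(\eps^{13})$ to $P$ and $Q$. The centre $A_-$ loses an area $m_+$, whose centroid has coordinates $(\xi,\zeta)=(-2+O(\eps^2),O(\eps))$. This moves the centroid of its cell by $\frac{m_+}M(1+O(\eps^2),O(\eps))$. We obtain \eqref{eq:bA}, together with
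\[
b_C'=b_C-\tfrac13b_C^4+O(\eps^5),\quad\ell_C'=O(\eps^2),\quad\ell_A'=O(\eps^9),\quad|(\beta_X^\pm)'|\leq\tfrac14\vartheta+O(\eps^{10}).
\]
All the conditions \eqref{eq:stable} follow, except the one on $b_C$. For this one, $\eps'=\eps-\frac13\eps^4+O(\eps^7)$ gives
\[
b_C'-\eps'=(b_C-\eps)\Big(1-\frac{4/3+o(1)}n\Big)+o\Big(\frac{\eps\eta^3}n\Big).
\]
The bound $\eps\eta^3=n^{-7/12}$ shrinks only by the factor $1-(7/12+o(1))/n$, so it is preserved.
\end{proof}

Normalize each of the four conditions in \eqref{eq:unstable} by subtracting the centre of the disc or interval and dividing by its radius. They then read $\|\omega_l\|\leq1$ for $l=1,\ldots,4$, in the order listed, with the norm $|\cdot|_*$ for $\omega_1$.

\begin{lem}[The exit conditions]\label{lem:exit}
For a suitable $L$ and all large $n$, the $\omega_l'$ are continuous on $\mathcal K_n$, and $\langle\omega_l',\omega_l\rangle\geq1$ whenever $\|\omega_l\|=1$.
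\end{lem}

\begin{proof}
All the cells have positive area, so the Lloyd map is continuous on $\mathcal K_n$.

\emph{The variable $z$.} By Lemma~\ref{lem:P} and the value of $k_0$,
\[
s'=s+\frac{5m_p}{m_++m_-}+O(\eps^5)=s+\frac\sigma3\Big(\frac{15-2u}{13}\Big)^{13}\Delta^{-3/2}\eps^4+O(\eps^4\eta^3).
\]
By \eqref{eq:bA} and the values of $\kappa$ and $m_0$,
\[
b_A'=b_A+b_0\eps^9\big(-(2+h)v^{3/2}+h\Delta^{3/2}\big)+O(\eps^9\eta^3).
\]
Divide these relations by $-\sigma\eps'$ and $b_0(\eps')^6$. Since $\eps^3=1/n$ and $\eps/\eps'=(1+1/n)^{1/3}$, we find
\[
z'=z+\tfrac1nF_h(z)+O(\eta^3/n).
\]
The sequence $\bar z(\log n)$ satisfies the same recursion with an error $O(n^{-2})$. As $\eta^2=n^{-1/6}$, inequality \eqref{eq:mono} gives, for $|\omega_1|_*=1$,
\[
\langle\omega_1',\omega_1\rangle_*\geq\Big(1+\frac1n\Big)^{1/6}\Big(1-\frac1{12n}-O\Big(\frac\eta n\Big)\Big)\geq1.
\]

\emph{The variable $w$.} By Lemma~\ref{lem:P},
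\[
w'=\frac{m_+-m_-}{m_++m_-}+O(\eps^2).
\]
If $\omega_2=\pm1$, then $D_+-D_-=\pm4\eps^6\eta^3$. By \eqref{eq:mpm} and $\eps^2=\eta^8$, the number $\pm w'$ is at least a positive constant times $\eta^3$. Since $b_A'=O(\eps^6)$, we get $\pm\omega_2'\geq1$.

\emph{The variable $\gamma$.} Let $\lambda=m_H/(m_q+m_H)$. By \eqref{eq:mq} we can fix $L$ so that $\lambda\leq\frac12$ when $\gamma=L^{-1}\eps^{10}$, and $\lambda\geq\frac9{10}$ when $\gamma=L\eps^{10}$. On all of $\mathcal K_n$, both $\lambda$ and $(m_q+m_H)\eps^{-15}$ lie between positive constants. By Lemma~\ref{lem:Q}, for some $\bar r$ with $|\bar r-6|\leq r_0$,
\begin{equation}\label{eq:Qnew}
\langle Q'-q,\theta(\varphi)\rangle=\lambda\bar r+O(\eps),\qquad
\langle Q'-q,\theta(\varphi)^\perp\rangle=\frac{15\,\eps^{16}\,\Theta(\varphi,u)}{16(m_q+m_H)}+O(\eps\eta^3).
\end{equation}
Thus $Q'$ has continuous polar coordinates about $q$, with $\varphi'=\varphi+O(\eps)$ and $5+\gamma'=\lambda\bar r+O(\eps)$. If $\omega_3=-1$ then $\gamma'\leq-1$, and if $\omega_3=1$ then $\gamma'\geq\frac14$. In both cases $\omega_3'\omega_3\geq1$.

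\emph{The variable $\varphi$.} Suppose that $\varphi=\bar\varphi(\log n)\pm\eta$. We have $\Theta(\bar\varphi,\bar u)=0$, $\partial_\varphi\Theta\geq1$ and $|u-\bar u(\log n)|\leq\eta^2$. Hence $\pm\Theta(\varphi,u)\geq\eta/2$. By \eqref{eq:Qnew}, $\pm(\varphi'-\varphi)$ is at least a positive constant times $\eps\eta=n^{-5/12}$. In one step $\bar\varphi(\log n)$ changes by $O(1/n)$ and $\eta$ decreases. So $\pm\omega_4'\geq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Normalize the conditions \eqref{eq:stable} in the same way. Each $\mathcal K_n$ is then identified with one fixed product $K\times B_1\times\cdots\times B_4$, where $K$ is a product of intervals and discs. By Lemmas~\ref{lem:heavy} and~\ref{lem:exit}, the Lloyd map satisfies the hypotheses of Lemma~\ref{lem:cover} in these coordinates, for all $n$ beyond some $n_0$. We obtain a Lloyd sequence with $Y_n\in\mathcal K_n$ for all $n\geq n_0$. Its cells have positive area, and the last two conditions in \eqref{eq:unstable} give the formula for $Q_n$.
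\end{proof}

\subsection{An open set of initial configurations}

The sequence just found was selected among unstable ones, and its centres $P$ and $Q$ lie outside $S_0$. We now add distant pieces to $S_0$, so that a whole open set of configurations in the support is mapped onto this sequence in one step.

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Let first $d=2$ and $N=10$. Rotate the plane so that the eight reference points have distinct abscissas $\xi_1<\cdots<\xi_8$, and let $20\delta$ be the smallest gap between them. Choose $t_i$ with $|t_i-\xi_i|<\delta$ so that the seven lines $x_1=(t_i+t_{i+1})/2$ avoid the contact points. These lines are at distance at least $9\delta$ from the reference points. Apply Proposition~\ref{prop:core} with $r_0\leq\delta$ so small that $S_0$ avoids the lines. Denote the centres of $Y_{n_0}$ by $z_1,\ldots,z_8$, from left to right.

Take $t_0$ far to the left and $t_9$ far to the right. The nine lines $x_1=(t_i+t_{i+1})/2$, $0\leq i\leq8$, cut the plane into open regions $\Sigma_0,\ldots,\Sigma_9$, and $S_0\subset\Sigma_1\cup\cdots\cup\Sigma_8$. Let $R=[-3\delta,3\delta]\times[-\Lambda_0,\Lambda_0]$, of area $|R|$, and put
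\[
\tilde z_i=z_i-\frac1{2|R|}\int_{S_0\cap\Sigma_i}(x-z_i)\,dx,\qquad1\leq i\leq8.
\]
For large $\Lambda_0$ we have $\|\tilde z_i-z_i\|<\delta/2$, and the rectangle $\tilde z_i+R$ lies in $\Sigma_i$ and contains $(t_i,0)$ in its interior. For a much larger $\Lambda$, let $S$ be the disjoint union of the following sets:
\begin{itemize}
\item $S_0$ and the sixteen rectangles $\tilde z_i+R\pm(0,\Lambda)$;
\item the closed unit discs centred at $(t_9,\Lambda)$ and $(t_0,-\Lambda)$;
\item the closed disc of radius $1/10$ centred at $(t_0,\Lambda)$.
\end{itemize}

The ten points $(t_i,\Lambda)$ are interior to $S$, and their Voronoi cells are the $\Sigma_i$. The compact set $S$ avoids the boundaries of these cells. Hence all the configurations in an open neighbourhood $\mathcal U\subset(\inte S)^{10}\setminus D_{10}$ induce the same partition of $S$. By the choice of $\tilde z_i$, they all have the image
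\[
\big((t_0,-\tfrac{99}{101}\Lambda),\ z_1,\ldots,z_8,\ (t_9,\Lambda)\big).
\]

The added pieces form two groups, at distances bounded independently of $\Lambda$ from $(0,-\Lambda)$ and $(0,\Lambda)$. For large $\Lambda$, the first centre of the image therefore receives exactly the lower group, and the last centre exactly the upper group. They move to the centroids of these groups. By induction they stay there, while the other eight centres share $S_0$ and follow the sequence of Proposition~\ref{prop:core}. All the cells have positive mass at all times. Time has been shifted by $n_0-1$, which changes $\log n$ by $o(1)$. Relabelling $Q$ as the first centre, we obtain the theorem with $\Gamma=q+5\theta\circ\bar\varphi$, up to the rotation.

For $N>10$, add $N-10$ unit discs far from $S$ and from each other, and start one more centre in each. For $d>2$, replace $S$ by $S\times[-1,1]^{d-2}$ and place the initial centres in $\R^2\times\{0\}$. The cells are then cylinders, and the sequence is the planar one. The initial centres are still interior to the support, which still avoids the boundaries of their cells. So the first step is again constant on an open neighbourhood.
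\end{proof}

\section{Conclusion}

For compactly supported globally subanalytic densities, definability of the quantization functional yields convergence of the measures produced by Lloyd's algorithm. Convergence of all the centres depends in addition on the geometry of the support. It holds on convex sets and on finite unions of polytopes, and it can fail on semi-algebraic sets in every dimension $d\geq2$. We have not determined the smallest number of centres for which it fails. For sequences without empty cells this number lies between $3$ and $8$, by Remark~\ref{rem:split} and Proposition~\ref{prop:connected}. We also do not know whether, on a connected semi-algebraic support, the failure can occur for a set of initial configurations of positive measure.

\appendix

\section{Additional proofs and technical results}\label{app}

We use the Hopf bifurcation theorem in the following form \cite{CR}. Let $F_h$ be a smooth family of planar vector fields vanishing at $z_0$. Suppose that the eigenvalues of $DF_h(z_0)$ are $\alpha(h)\pm i\beta(h)$, with $\alpha(h_0)=0$, $\beta(h_0)\neq0$ and $\frac{d\alpha}{dh}(h_0)\neq0$. Then there are parameters $h_k\to h_0$ and non-constant periodic solutions of $\dot z=F_{h_k}(z)$ which converge uniformly to $z_0$.

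\begin{proof}[Proof of Lemma~\ref{lem:hopf}]
For every $h$ we have $F_h(1,1)=0$ and
\[
DF_h(1,1)=\begin{pmatrix}0&2/3\\-3h&h/2-1\end{pmatrix}.
\]
For $h=2$ this matrix is skew-symmetric with respect to $\langle\cdot,\cdot\rangle_*$. By continuity and the mean value formula, \eqref{eq:mono} holds for all small discs $\mathcal D$ and all $h$ close to $2$. The eigenvalues are $\pm2i$ for $h=2$, and their real part is $(h-2)/4$ nearby. The Hopf theorem thus provides a non-constant periodic solution in $\mathcal D$, with $h$ as close to $2$ as we wish. If $\bar u$ were constant, then $\bar v$ would be a periodic solution of a scalar autonomous equation, hence constant too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix $\alpha_{n_0}\in K$ and $m>n_0$. Let $\omega=(\omega_{n_0},\ldots,\omega_{m-1})$ range over $\mathcal B=(B_1\times\cdots\times B_k)^{m-n_0}$. Set $\omega_m=0$, and define
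\[
\alpha_{n+1}=f_n(\alpha_n,\omega_n),\qquad V_{n,l}(\omega)=g_{n,l}(\alpha_n,\omega_n)-\omega_{n+1,l}\qquad(n_0\leq n<m).
\]
The map $V$ is continuous, and $\langle V_{n,l},\omega_{n,l}\rangle\geq0$ when $\|\omega_{n,l}\|=1$. By Brouwer's theorem, some $\omega$ equals the projection of $\omega-V(\omega)$ on $\mathcal B$. For this $\omega$ we have $V_{n,l}=-t_{n,l}\,\omega_{n,l}$ with $t_{n,l}\geq0$, and $t_{n,l}=0$ unless $\|\omega_{n,l}\|=1$. In the latter case the sign condition forces $t_{n,l}=0$ as well. So $V(\omega)=0$, which gives an orbit in $\mathcal K$ up to time $m$. A diagonal limit as $m\to\infty$ gives an infinite orbit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
We modify the set of Section~\ref{sec:set}. Let $\mathcal Z$ be the union of the reference points and of the arc $\{Q(\varphi):|\varphi-\varphi_0|\leq\varphi_1\}$. For a heavy centre $X$, let $\Omega_X$ be the set of points strictly closer to $X^*$ than to every other point of $\mathcal Z$. It is open and convex. For large $n$, any fixed compact subset of $\Omega_X$ lies in the cell of $X$ for all the configurations of $\mathcal K_n$.

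The points $(7,7)$, $(-5,-5)$ and $(15,-20)$ each have exactly two nearest points in $\mathcal Z$, namely $\{A_+^*,C_-^*\}$, $\{B^*,E^*\}$ and $\{C_+^*,E^*\}$. For each such point $x_0$ and each of its two nearest points $X^*$, add the cusp $K(x_0,X^*-x_0,1,15)$ and assign it to $X$.

Every cusp, track, band or half-rod assigned to $X$ is connected and meets $\Omega_X$. Join it to $X^*$ by a thin closed rectangle contained in $\Omega_X$, also assigned to $X$. Then choose the disc of $X$ so that the union of its assigned sets has area $M$ and centroid $X^*$. This is possible when $\rho$ and the areas of the rectangles are small. Indeed, the area and the first moment of a disc are local coordinates on the space of discs. Those of the union are a uniformly small continuous perturbation of them, so Brouwer's theorem applies.

The resulting set $S$ is compact, semi-algebraic and equal to the closure of its interior. The two rods and the three new pairs of cusps connect the six assigned sets, so $S$ is connected. On $\mathcal K_n$ the heavy centres are within $O(\eps)$ of their reference points. Hence the new cusps transfer only an area $O(\eps^{15})$ between heavy cells, which affects none of the estimates in Lemma~\ref{lem:heavy}. The cells of $P$ and $Q$ meet none of the new pieces. Section~\ref{sec:step} therefore applies unchanged. Starting the sequence at time $n_0+1$ ensures that its initial centres lie in $\conv S$.
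\end{proof}

\end{document}
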